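# Minimax regret of dynamic treatment regimes for indefinite-horizon survival outcomes: visits, memory and censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

She, Egberg and Kosorok (2025) state that a pooled estimator of the optimal dynamic treatment regime for censored survival outcomes has a consistent value when the number of visits is bounded. We determine the best possible rate and how it depends on their conditions on transitions and censoring. With $n$ patients, $K$ visits and a $d$-dimensional history, let $r=(K^d/n)^{1/(d+2)}$. Under Lipschitz conditions and two-sided bounds on the transition density, the minimax regret has exact order $\min(1,r)$. If the history takes about $M$ visits to forget its past, the order is $\min(1,Mr)$ up to logarithms, and one estimator attains it for every $M$. If instead censoring has no smoothness but has probability $O(1/K)$ per visit, the exact order is $\min(1,r+1/K)$. Uniform consistency is then possible exactly when $K\to\infty$ and $K=o(n^{1/d})$.

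*Some keywords:* Dynamic Treatment Regimes, Indefinite Horizon, Survival Analysis, Dependent Censoring, Q-learning, Minimax Rates

## 1 Introduction

In this paper, we determine how well a dynamic treatment regime (DTR) for truncated mean survival time can be learned from censored data when patients have many visits. Performance is measured by regret, the mean survival time lost relative to the optimal regime. Our estimator pools visits with similar histories, fits a Kaplan–Meier law for the outcome of a single visit, and applies backward recursion.

For a fixed number of stages, Goldberg and Kosorok (2012) gave finite-sample bounds for Q-learning with censored data. Their censoring must be independent of covariates and event times.

Cho et al. (2023) allowed censoring to depend on the history and obtained a polynomial regret rate for survival forests. Their horizon is fixed, and their bound is slower than $n^{-1/(2d+4)}$.

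She et al. (2025), the closest work, pooled visits to limit the accumulation of error over a long horizon. Their main result, Theorem 3, states that the regret tends to zero in probability. It assumes a fixed maximum number of visits, a minimum visit length, Lipschitz survival and censoring curves, and transition densities bounded above and below. It gives no rate, so it does not show how much error accumulates.

More is known without censoring. Ren et al. (2021) gave nearly horizon-free bounds for finite state spaces. Zhao and Lai (2023) and Haußmann et al. (2026) obtained rates for continuous states that are optimal in the sample size up to logarithms. Xi and Xie (2026) settled the horizon dependence for finite Bellman-complete function classes. Van Roy (2006) showed that value iteration on aggregated states can lose an extra factor of the horizon, depending on how states are weighted.

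We prove the following orders for the minimax regret, each capped at one. Here $r=(K^d/n)^{1/(d+2)}$.

| Transition law | Censoring | Minimax regret |
|---|---|---|
| bounded above and below | Lipschitz | $r$ |
| bounded below, at level $1/M$ | Lipschitz | $Mr$, up to logarithms |
| bounded above and below | not smooth, $O(1/K)$ per visit | $r+1/K$ |

The first row is the sharp form of the theorem of She et al. For fixed $K$ it is $n^{-1/(d+2)}$, more than doubling the exponent of Cho et al. The second shows that errors compound in proportion to the memory of the process, whatever the estimator. The third shows that frequent visits can replace smoothness of the censoring law. We also treat an unbounded number of visits with no minimum visit length.

## 2 Methods

### 2.1 Data Notation and Assumptions

We observe $n\ge3$ independent, identically distributed patients, and scale the study length to $1$. At visit $k$ a patient has a history summary $H_k$ in a known Borel set $\mathcal H\subset[0,1]^d$, where $d\ge2$. Its first coordinate is the time $B_k$ since baseline. Distances are in the maximum norm. The patient receives a treatment $A_k$ from a finite set $\mathcal A$ with at least two elements.

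Let $V_k\le1-B_k$ be the time until failure, the next visit or the end of the study. If another visit follows, then $\gamma_k=0$ and $B_{k+1}=B_k+V_k$. Otherwise $\gamma_k=1$, and the truncated survival time is $T=B_k+V_k$. The *outcome* $O_k$ of the visit consists of $V_k$, $\gamma_k$, and either $H_{k+1}$ or $T$. With censoring time $C_k$, we observe $X_k=V_k\wedge C_k$ and $\delta_k=I(V_k\le C_k)$. We see $O_k$ if $\delta_k=1$, and otherwise follow-up ends.

A DTR is a measurable map $\pi:\mathcal H\to\mathcal A$. Its value $\mathcal V(\pi)$ is the mean of $T$ under $\pi$ without censoring, and its regret is $\operatorname{Reg}(\pi)=\sup_{\pi'}\mathcal V(\pi')-\mathcal V(\pi)$. Let $Q^*(h,a)$ be the mean of $T$ when $a$ is given at $h$ and later treatments are optimal.

We write $FY$ for the integral of $Y$ under a law $F$, and $H'$ for the next history. For a function $f$ on $\mathcal H$, define a function of the outcome by
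$$f^\circ=\gamma T+(1-\gamma)f(H').$$

### 2.2 Method Overview

The estimator combines local Kaplan–Meier estimation (Beran, 1981) with fitted Q-iteration on a partition (Ernst et al., 2005).

**Algorithm 1.** The inputs are a bandwidth $b$ and a number of iterations $J$.

1. *Partition.* Choose a maximal set of points $h_c\in\mathcal H$ with mutual distances greater than $b/2$. Assign each history to its nearest point, breaking ties by index. This defines cells $c$.
2. *Pooling.* For each pair $(c,a)$, keep every patient's first visit with $H_k\in c$ and $A_k=a$. Let $m_{c,a}$ be the number of these records.
3. *One-visit law.* Let $\hat S$ be the Kaplan–Meier curve of their visit lengths, and $R(t)$ the number of records with $X\ge t$. The law $\hat F_{c,a}$ gives each uncensored outcome the weight $\hat S(X-)/R(X)$. Any remaining mass goes to the outcome $V=T=0$, $\gamma=1$.
4. *Recursion.* Starting from $\hat Q_0=0$, set $\hat Q_{j+1}(c,a)=\hat F_{c,a}(\max_{a'}\hat Q_j(\cdot,a'))^\circ$. Return $\hat Q=\hat Q_J$ and $\hat\pi(c)\in\arg\max_a\hat Q(c,a)$.

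The *complete-visit variant* discards censored records before Step 3.

Step 3 redistributes a censored record only among patients still waiting for their next visit. The estimating equation in the supplement of She et al. redistributes it among all patients still alive, which can cause bias.

For example, let the next visit be at time $0.1$ or $0.3$ with equal probability. In the first case failure follows at time $0.4$, and in the second the patient survives. Independently, half the patients are censored at time $0.2$ if still waiting. For $0.4<t<1$, their equation becomes $1/4+S(t)/4-S(t)=0$. It gives $S(t)=1/3$, whereas the true value is $1/2$. Our upper bounds therefore concern Algorithm 1, and not their forest.

## 3 Theoretical Properties

Fix $L,\zeta\ge1$. The integer $K\ge3$ may grow with $n$. The letter $C$ denotes constants that depend only on $d,|\mathcal A|,L,\zeta$ and may change between occurrences. Put
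$$r=(K^d/n)^{1/(d+2)},\qquad \tilde r=r(\log n)^{1/(d+2)}.$$

### 3.1 Accuracy of the pooled fit

**Assumption 1 (Sufficient summary, ignorability and censoring).** Treatment $A_k$ depends on the past only through $H_k$. Given the past and $(H_k,A_k)=(h,a)$, the variables $O_k$ and $C_k$ are independent, $O_k$ has law $F_{h,a}$, and $P(C_k\ge t)=G(t\mid h,a)\ge1/\zeta$ for $t\in[0,1]$. Under a regime $\pi$, the counterfactual trajectory has the same baseline law and the transition law $F_{h,\pi(h)}$.

**Assumption 2 (Lipschitz optimal mean).** Each $Q^*(\cdot,a)$ is $L$-Lipschitz.

**Assumption 3 (Lipschitz censoring).** Each $G(t\mid\cdot,a)$ is $L$-Lipschitz.

**Assumption 4 (Coverage).** For all $h\in\mathcal H$, $a\in\mathcal A$ and $0<s\le1/K$, a patient has an observed visit with $\|H_k-h\|\le s$ and $A_k=a$ with probability at least $Ks^d/\zeta$.

**Assumption 5 (Mean visit length).** For all $h,a$, we have $F_{h,a}(V+\gamma)\ge1/(\zeta K)$.

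Assumption 1 makes explicit the Markov property on which pooling relies. Assumption 2 follows from Lipschitz survival curves by integration. Assumption 4 says that about $K$ visits are spread over $\mathcal H$. For fixed $K$, it follows from positivity and a density bounded below on a finite union of boxes. Assumption 5 weakens the minimum visit length, and allows exponential waiting times and arbitrarily many visits.

The function equal to $2-B$ before termination and $0$ afterwards falls by at least $1/(\zeta K)$ in mean at each visit. Every regime therefore has at most $2\zeta K$ visits on average, and the Bellman operator is a contraction in the corresponding weighted norm. With $v^*=\max_aQ^*(\cdot,a)$ and $\Delta(h,a)=v^*(h)-Q^*(h,a)$, we have $Q^*(h,a)=F_{h,a}(v^*)^\circ$. Telescoping gives
$$\operatorname{Reg}(\pi)=E^\pi\sum_k\Delta(H_k,\pi(H_k)).\tag{1}$$

We first need a variance-sensitive bound for Kaplan–Meier integrals. Goldberg (2019) gives Bernstein-type inequalities under independent censoring. Within a cell, censoring is only approximately independent.

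**Lemma 1 (Kaplan–Meier integrals in a cell).** Let $(H_j,V_j,Y_j,C_j)$, $j\le m$, be independent and identically distributed, with $V_j,Y_j\in[0,1]$ and $(V_j,Y_j)$ independent of $C_j$ given $H_j$. Suppose $G(t\mid h)=P(C_j\ge t\mid H_j=h)\ge1/\zeta$ and $|G(t\mid h)-G(t\mid h')|\le\beta$ for all $h,h'$ and $t\in[0,1]$. Let $\hat F$ give the uncensored $Y_j$ their Kaplan–Meier weights, with any remaining mass in $[0,1]$. For $x\ge1$, with probability at least $1-5e^{-x}$,
$$|\hat FY-EY|\le C\{\operatorname{sd}(Y)\sqrt{x/m}+x/m+\beta\}.$$

**Theorem 1 (Unbounded number of visits).** Suppose Assumptions 1–5 hold. With $b=\tilde r/K$ and $J\ge9\zeta K\log n$,
$$E\|\hat Q-Q^*\|_\infty\le C\tilde r,\qquad E\operatorname{Reg}(\hat\pi)\le CK\tilde r.$$

### 3.2 Regret of the estimated regime

The factor $K$ in the last bound can be replaced by the number of visits over which the process remembers its past.

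**Assumption 6 (Memory $M$).** Here $1\le M\le K$. There are at most $K$ visits, and $H_k\in\mathcal H_k$, where $\mathcal H_1,\dots,\mathcal H_K$ partition $\mathcal H$ and are at least $1/(\zeta K)$ apart. There are probability laws $\nu_k$ on $\mathcal H_k$ such that, for $k<K$, $h\in\mathcal H_k$ and all $a$,
$$F_{h,a}\gamma\le\zeta/K,\qquad F_{h,a}(\gamma=0,H'\in\cdot)\ge\nu_{k+1}/(\zeta M).$$

The separation holds if, for example, the summary records $k/K$. The first inequality corresponds to a bounded failure hazard.

**Assumption 7 (Two-sided transition bounds).** Assumption 6 holds with $M=1$, and also $F_{h,a}(\gamma=0,H'\in\cdot)\le\zeta\nu_{k+1}$. Each treatment has probability at least $1/\zeta$ given $H_k$, and visit $K$ is observed with probability at least $1/\zeta$. We take $\nu_1$ to be the law of $H_1$.

This is a version of the density and positivity conditions of She et al. that is uniform in $K$. We also consider an alternative to Assumption 3.

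**Assumption 3′ (Light censoring without smoothness).** We have $G(t\mid h,a)\ge1-\zeta/K$ for all $h,a$ and $t\in[0,1]$.

Values of $G$ beyond the possible visit lengths play no role. Assumption 3′ therefore corresponds to a bounded censoring hazard with visits of length $O(1/K)$. It allows a constant fraction of patients to be censored.

**Theorem 2 (Adaptation to memory).** Suppose Assumptions 1–6 hold. The estimator of Theorem 1, which does not use $M$, satisfies
$$E\operatorname{Reg}(\hat\pi)\le CM\tilde r.$$

**Theorem 3 (Rates without logarithms).** Suppose Assumptions 1, 2, 4, 5 and 7 hold. Take $b=r/K$ and $J\ge K$.

(a) Under Assumption 3, Algorithm 1 satisfies $E\operatorname{Reg}(\hat\pi)\le Cr$.

(b) Under Assumption 3′, the complete-visit variant satisfies $E\operatorname{Reg}(\hat\pi)\le C(r+1/K)$.

### 3.3 Optimality of the rates

The minimax regret of a class of models is $\inf_{\hat\pi}\sup E\operatorname{Reg}(\hat\pi)$, where the infimum is over all estimators.

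**Theorem 4 (Lower bounds).** Let $L$ and $\zeta$ exceed constants depending only on $d$ and $|\mathcal A|$. The minimax regret is at least

(a) $\min(1,r)/C$ over the class of Theorem 3(a);

(b) $\min(1,r+1/K)/C$ over the class of Theorem 3(b);

(c) $\min(1,Mr)/C$ over the class of Theorem 2, provided $M\ge C\log n$.

Parts (a) and (b) match Theorem 3 up to constants. Uniform consistency is thus possible in the first class exactly when $K^d/n\to0$. In the second it is possible exactly when, in addition, $K\to\infty$.

For $M<C\log n$, part (a) gives the lower bound $\min(1,Mr)/(C\log n)$. Hence Theorem 2 is optimal up to logarithms for every $M$. Taking $M=K$ shows the same for the regret in Theorem 1. All proofs are in the supplement.

## 4 Discussion

Additional visits supply more data, but each is also another decision at which survival time can be lost. Under Lipschitz conditions the second effect dominates, and the required sample size grows as $K^d$. Memory multiplies the loss by $M$. Without smoothness of censoring, too few visits are also an obstacle, and the regret $r+1/K$ is smallest when $K$ is of order $n^{1/(2d+2)}$.

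A logarithmic gap remains between Theorems 2 and 4(c). The models in Theorem 4(c) have Lipschitz optimal means, and we do not claim that bound for the smaller class with Lipschitz survival curves. Our partition does not depend on the outcomes, so log-rank splitting is not covered. We have not studied numerical performance.

# Supplementary Material

## Proof of Lemma 1

We use the martingale Bernstein inequality (van de Geer, 1995, Lemma 2.1). If a martingale starts at zero, has jumps at most $j_0$ in absolute value, and has predictable variation at most $s^2$, then its supremum exceeds $s\sqrt{2x}+j_0x$ with probability at most $e^{-x}$.

*Reduction to uniform times.* Let $\Phi$ be the distribution function of $V_j$. Replace $C_j$ by $\Phi(C_j)$, and $V_j$ by an independently drawn uniform point of $[\Phi(V_j-),\Phi(V_j)]$. Almost surely this preserves every relation $V_i\le C_j$, and only breaks ties among the uncensored times. The weights and the hypotheses on $G$ are unchanged. We may therefore take $V_j$ uniform on $[0,1]$. We also centre $Y$, and let $F$ be the law of $(V,Y)$.

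The marked counting process $N(dt,dy)$ of uncensored records has compensator $R(t)\Lambda(dt,dy)$, where
$$\Lambda(dt,dy)=\omega(t,y)\frac{F(dt,dy)}{1-t},\qquad \omega(t,y)=\frac{E\{G(t\mid H)\mid V=t,Y=y\}}{E\{G(t\mid H)\mid V\ge t\}}.$$
Thus $|\omega-1|\le\zeta\beta$. Put $\eta=A(x/m+\beta)$ for a large constant $A\ge8\zeta$, and put $t_0=1-\eta$. We may assume $\eta\le1/2$, since otherwise the claim is trivial.

*Bounding the weights.* Apply Chernoff's bound to $R$ at the nonnegative points $1-2^i\eta$, $i\ge0$. The failure probabilities sum to at most $\sum_ie^{-2^ix}\le2e^{-x}$. Outside this event, monotonicity gives
$$R(t)\ge m(1-t)/(4\zeta),\qquad t\le t_0.\tag{S1}$$

Integrate $1/R$ against $N-R\Lambda$ on $[0,t_0]$, inserting the predictable indicator that (S1) holds at time $t$. The jumps and predictable variation are at most $6\zeta/(m\eta)\le6\zeta/(Ax)$. For large $A$, this martingale stays above $-1$ except with probability $e^{-x}$. On both events,
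$$\hat S(t)\le\exp\Big(-\int_0^t dN/R\Big)\le e(1-t)^{1-\zeta\beta}\le e^2(1-t),\qquad t\le t_0,\tag{S2}$$
because $\zeta\beta\log(1/\eta)\le1$.

*The error.* Let $\mu(t)=E(Y\mid V>t)$. Then $\mu(0)=0$ and $d\mu(t)=-\int_y\{y-\mu(t)\}F(dt,dy)/(1-t)$. Integration by parts gives the usual Duhamel identity, with integrals over $t\le t_0$:
$$\int y\,d\hat F+\hat S(t_0)\mu(t_0)=\int\frac{\hat S(t-)}{R(t)}(y-\mu)\,d(N-R\Lambda)+\int\frac{\hat S(t-)}{1-t}(y-\mu)(\omega-1)\,dF.$$
The last term is at most $C\beta$ in absolute value.

In the martingale term, insert the predictable indicators of (S1) and of $\hat S(t-)\le e^2(1-t)$. Its jumps are then at most $C/m$. Its predictable variation is at most $(C/m)\int(y-\mu)^2dF\le C\operatorname{Var}(Y)/m$, by Hardy's inequality $\int_0^1\mu^2\le4EY^2$. Apply Bernstein's inequality to both signs. Finally, the mass of $\hat F$ not counted in the integral is $\hat S(t_0)\le e^2\eta$. $\Box$

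## Proof of Theorem 1

*Preliminaries for Theorems 1–3.* Write $b=\epsilon/K$ with $\epsilon^{d+2}=\iota K^d/n$. Here $\iota=\log n$ for Theorems 1 and 2, and $\iota=1$ for Theorem 3. All errors are at most one, so we may assume that $\epsilon$ is below any fixed small constant. Then $K^2\le n$ and $b\ge n^{-1/2}$. Events of probability at most $C\epsilon$ may be discarded.

There are at most $(3/b)^d\le Cn^2$ cells. Each has diameter at most $b$ and contains every history within $b/4$ of $h_c$. By Assumption 4, $m_{c,a}$ is binomial with success probability $p_{c,a}\ge Kb^d/C$. Since $nKb^d=\iota K/\epsilon^2\ge1/b$, Chernoff's bound gives
$$m_{c,a}\ge np_{c,a}/2\ge\iota K/(C\epsilon^2)\quad\text{for all }c,a,\tag{S3}$$
except with probability $Cb^{-d}e^{-1/(Cb)}\le Cb$.

A first visit to $(c,a)$ is a stopping time. Given which patients have such a visit, their records therefore satisfy the hypotheses of Lemma 1 with $\beta=Lb$. Their outcome law $\bar F_{c,a}$ is a nonrandom mixture of the laws $F_{h,a}$, $h\in c$.

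Write $q(c,a)=Q^*(h_c,a)$, $v(c)=v^*(h_c)$ and $\Delta(c,a)=\Delta(h_c,a)$. We omit $(c,a)$ when it is clear. Assumption 2 gives
$$|\bar Fv^\circ-q|\le2Lb.\tag{S4}$$

*One-visit errors.* Apply Lemma 1 with $x=5\log n$, in every pair $(c,a)$, to the four functions $(V+\gamma)/2$, $\gamma$, $v^\circ$ and $(v^\circ-q)^2$. By (S3), $x/m_{c,a}\le CKb^2\le Cb$. Except with probability $Cn^{-3}$, each of these functions $Y$ satisfies
$$|\hat FY-\bar FY|\le Cb\{1+\sqrt K\operatorname{sd}(Y)\}\le\tfrac12\bar FY+Cb.\tag{S5}$$
The second inequality uses $\operatorname{Var}(Y)\le\bar FY$.

Let $\xi=\hat Fv^\circ-q$ and $s^2=\hat F(v^\circ-q)^2$. By (S5), $\operatorname{Var}(v^\circ)\le2s^2+Cb$. Hence (S4) and (S5) give $|\xi|\le Cb+C\epsilon s^2$. Also
$$s^2=\hat F(v^\circ)^2-q^2-2q\xi\le\hat F(v^\circ)^2-v^2+2\Delta+2|\xi|.$$
Absorbing the last term, we obtain, for some $\kappa=C\epsilon\le1/4$,
$$|\xi|\le Cb+\kappa\{\hat F(v^\circ)^2-v^2+2\Delta\}.\tag{S6}$$
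The squares telescope along a trajectory. This is a form of the total-variance argument of Azar et al. (2013).

*Length of the fitted process.* Consider the controlled chain on cells with outcome laws $\hat F_{c,a}$. Let $\psi(c)=2-B(h_c)$, and let $\psi=0$ after termination. By (S5), its expected decrease at each step is at least $\hat F(V+\gamma)-2b\ge1/(4\zeta K)$. Under any strategy, the chain therefore takes at most $8\zeta K$ steps on average. It takes more than $j$ steps with probability at most $2e^{-j/(8\zeta K)}$.

*Conclusion.* By (S6),
$$\hat F\{v^\circ-\kappa(v^\circ)^2\}\le v-\kappa v^2+Cb\quad\text{for every treatment},$$
$$\hat F\{v^\circ+\kappa(v^\circ)^2\}\ge v+\kappa v^2-Cb\quad\text{if }\Delta=0.$$
Summing along the fitted chain shows that its optimal mean of $T$ from $c$ is within $C\epsilon$ of $v(c)$. The function $\max_a\hat Q_{J-1}$ is the optimal mean when termination after step $J-1$ earns zero. This truncation changes the optimum by at most $2/n$.

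Since $|\xi|\le C\epsilon$, one more iteration gives $|\hat Q-q|\le C\epsilon$, and hence $\|\hat Q-Q^*\|_\infty\le C\epsilon$. Thus $\Delta(h,\hat\pi(h))\le C\epsilon$ for all $h$, and (1) gives the regret bound. $\Box$

## Proof of Theorem 2

An error that is common to all histories at a visit does not affect the choice of treatment. We therefore bound the oscillation of the error, meaning its supremum minus its infimum.

Work on the events of the previous proof. Since $b<1/(\zeta K)$, each cell lies in a single $\mathcal H_k$, and the recursion is constant from iteration $K$ onward. Put $\hat v=\max_a\hat Q$ and $e=\hat v-v$, so that $|e|\le C\epsilon$.

Let $o_k$ be the oscillation of $Q^*$ on $\mathcal H_k\times\mathcal A$. Assumption 6 gives $o_k\le\{1-1/(\zeta M)\}o_{k+1}+2\zeta/K$ for $k<K$. Since $o_K\le1$,
$$\sum_ko_k\le CM.\tag{S7}$$

Fitted transition laws from different cells may have disjoint supports, and $e$ depends on the patients who define them. The next lemma handles both difficulties by exchangeability. For $c\subset\mathcal H_k$ with $k<K$, let $\hat P_{c,a}$ be the law of the next cell under $\hat F_{c,a}$, given $\gamma=0$. Put $\rho=1/(\zeta^2M)$.

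**Lemma 2 (Fitted transitions forget the error).** Except with probability $Cb$, there are probability laws $\alpha_{c,a}$ with $\hat P_{c,a}\ge(\rho/2)\alpha_{c,a}$ such that, for every $k<K$ and any two pairs at visit $k$,
$$|\alpha_{c,a}e-\alpha_{c',a'}e|\le\tfrac12\operatorname{osc}_{\mathcal H_{k+1}}e.$$

*Proof of Lemma 2.* Given the past, $P(\delta_k=1,\gamma_k=0,H_{k+1}\in\cdot)\ge\rho\nu_{k+1}$. Using the splitting of Nummelin (1978), we may generate the data by marking each patient at visit $k$ independently with probability $\rho$. A marked patient has an observed next visit, with history drawn from $\nu_{k+1}$. The others use the residual law.

Let $\alpha_{c,a}$ be the empirical law of the next cells of the $m^\sharp_{c,a}$ marked records in $(c,a)$. By (S3) and $M\le K$, we have $\rho m_{c,a}\ge80\log n$ for small $\epsilon$. So $m^\sharp_{c,a}\ge\rho m_{c,a}/2$ except with probability $n^{-10}$. Every uncensored record has weight at least $1/m_{c,a}$, because $\hat S(t-)\ge R(t)/m_{c,a}$. This proves $\hat P_{c,a}\ge(\rho/2)\alpha_{c,a}$.

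By Assumption 1, the futures of the marked patients from visit $k+1$ onward are independent and identically distributed, and are independent of their pasts. Condition on the pasts, the marks, all data of the unmarked patients, and the *unordered* collection of these futures.

This conditioning fixes $e$ on $\mathcal H_{k+1}$, since the fit there is a symmetric function of the records from visit $k+1$ onward. The futures are assigned to the marked patients by a uniform permutation. Hence $\alpha_{c,a}e$ is the mean of a sample without replacement from a pool shared by all pairs at visit $k$.

Hoeffding's inequality holds for sampling without replacement (Hoeffding, 1963, Theorem 4). So $\alpha_{c,a}e$ differs from the pool mean by more than a quarter of the oscillation with probability at most $2\exp(-m^\sharp_{c,a}/8)\le2n^{-5}$. A union bound over the $Cn^2$ pairs completes the proof. $\Box$

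On $\mathcal H_k$, define
$$\mu_k=\min v^2,\qquad e^\pm=e\pm\kappa(v^2-\mu_k),\qquad D_k=\max e^+-\min e^-.$$
Then $\operatorname{osc}e\le D_k\le C\epsilon$ and $|e^\pm-e|\le2\kappa o_k$.

For $k<K$, (S5) gives $\hat F\gamma\le C/K$. Replacing $\hat F$ by $\hat P$ in the integral of a function bounded by $C\epsilon$ therefore costs at most $Cb$. Apply (S6) to the identity
$$\hat Q(c,a)-v(c)=-\Delta+\xi+\hat F\{(1-\gamma)e(H')\},$$
first with $a=\hat\pi(c)$ and then with a treatment $a^*$ for which $\Delta=0$. With $\beta_k=Cb+\kappa(\mu_{k+1}-\mu_k)$, we obtain
$$e^+(c)+\tfrac12\Delta(c,\hat\pi(c))\le\hat P_{c,\hat\pi(c)}e^++\beta_k,\qquad e^-(c)\ge\hat P_{c,a^*}e^--\beta_k.\tag{S8}$$
By telescoping, $\sum_{k<K}\beta_k\le C\epsilon$.

Lemma 2 and (S8) imply
$$D_k\le(1-\rho/2)D_{k+1}+(\rho/2)\{D_{k+1}/2+4\kappa o_{k+1}\}+2\beta_k.$$
Sum over $k<K$, and use (S7) and $D_K\le C\epsilon$. This gives $(\rho/4)\sum_kD_k\le C\epsilon$, so $\sum_kD_k\le CM\epsilon$.

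Since $e^+\ge e^-$, (S8) also gives $\Delta(c,\hat\pi(c))\le2D_{k+1}+4\beta_k$ for every cell at visit $k<K$. At visit $K$ the bound $C\epsilon$ applies. Passing from $h_c$ to other points of a cell adds at most $2Lb$ per visit. Summing in (1) proves the theorem. $\Box$

## Proof of Theorem 3

**Part (a).** Write $\nu(c)=\nu_k(c)$ for $c\subset\mathcal H_k$. For a regime $\pi$ that is constant on cells, consider the chain with outcome laws $\bar F_{c,\pi(c)}$, started from the cell of $H_1$. Let $\bar{\mathcal V}(\pi)$ be its mean of $T$, and $\bar p^\pi(c)$ its probability of visiting $c$.

Before visit $K$, its termination probability per visit is at most $\min(\zeta/K,1-1/\zeta)$. It therefore reaches visit $K$ with probability at least $e^{-\zeta^2}$. Assumptions 1 and 7 now give
$$\nu(c)/C\le\bar p^\pi(c)\le C\nu(c),\qquad p_{c,a}\ge\nu(c)/C.\tag{S9}$$
Since $\sum_{c\subset\mathcal H_k}p_{c,a}\le1$, each $\mathcal H_k$ contains at most $S=C/(Kb^d)=CnKb^2$ cells.

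*A uniform bound at one visit.* Fix $k$ and the treatments $\pi(c)$ on $\mathcal H_k$. Consider the functions $Y=\alpha\gamma T+(1-\gamma)f(H')$, where $\alpha$ is real and $f$ is constant on the cells of $\mathcal H_{k+1}$. For $k=K$, $f$ is absent. With sums over $c\subset\mathcal H_k$, define
$$\sigma_k^2(Y)=\sum_c\nu(c)\operatorname{Var}_{\bar F_{c,\pi(c)}}(Y),\qquad Z_k(Y)=\sum_c\nu(c)|(\hat F-\bar F)_{c,\pi(c)}Y|.$$
Then $|Y|_k=\max(|\alpha|,\|f\|_\infty)+\sqrt K\sigma_k(Y)$ is a nonrandom norm on the pairs $(\alpha,f)$. Its unit ball has a $1/2$-net of size at most $5^{S+1}$.

Condition on which patients contribute to each pair at visit $k$, with counts satisfying (S3). Records in different cells are then independent. For $Y$ in the net, let $x_c\ge1$ be the least $x$ for which the inequality of Lemma 1 holds for $(Y+1)/2$ in $(c,\pi(c))$. The $x_c$ are independent, and $Ee^{x_c/2}\le C$.

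A union bound over the net and the at most $|\mathcal A|^S$ choices of treatments gives $\sum_cx_c\le CS$ for all of them, except with probability $e^{-S}$. By (S3) and (S9), $\sum_c\nu(c)x_c/m_{c,\pi(c)}\le CKb^2$. Cauchy–Schwarz then gives
$$Z_k(Y)\le C\{\sigma_k(Y)\sqrt K\,b+Kb^2+b\}\le Cb$$
on the net. Because $Z_k$ is a seminorm, it follows that
$$Z_k(Y)\le Cb|Y|_k\quad\text{for all }Y,\pi,k.\tag{S10}$$
The additional failure probability over all visits is $Ke^{-S}\le K/S\le C\epsilon^2$, as $d\ge2$.

*Evaluation of all regimes.* Let $f\in[0,1]$ be the value function of $\pi$ in the fitted chain, so that $f=\hat Ff^\circ$. Put $\eta=(\hat F-\bar F)f^\circ$ and $\mathcal E=\sum_c\bar p^\pi(c)|\eta(c)|$. We have
$$\operatorname{Var}_{\bar F}(f^\circ)\le\bar F(f^\circ)^2-f^2+2|\eta|.$$
Summing with weights $\bar p^\pi$ and using (S9) gives $\sum_k\sigma_k^2(f^\circ)\le C(1+\mathcal E)$. By (S10),
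$$\mathcal E\le Cb\sum_k\{1+K\sigma_k^2(f^\circ)\}\le C\epsilon(1+\mathcal E).$$
Hence $\mathcal E\le C\epsilon$, and telescoping gives $|\nu_1f-\bar{\mathcal V}(\pi)|\le C\epsilon$ for every $\pi$. Since $\hat\pi$ maximizes the fitted value at every cell, it maximizes $\bar{\mathcal V}$ to within $C\epsilon$.

*Return to the true process.* Telescoping (S4) gives
$$\Big|\bar{\mathcal V}(\pi)-\nu_1v+\sum_c\bar p^\pi(c)\Delta(c,\pi(c))\Big|\le2L\epsilon.\tag{S11}$$
Compare $\hat\pi$ with a regime that has $\Delta(c,\pi(c))=0$ in every cell. With (S9), this gives $\sum_c\nu(c)\Delta(c,\hat\pi(c))\le C\epsilon$. Under any regime, the true process visits $c$ with probability at most $\zeta\nu(c)$. Now (1) proves (a).

**Part (b).** Given which patients have an uncensored record in $(c,a)$, their outcomes are independent. Their common law, again written $\bar F_{c,a}$, is a mixture of the laws
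$$\tilde F_{h,a}(do)\propto G(V\mid h,a)F_{h,a}(do),\qquad h\in c.$$
The density $d\tilde F/dF$ lies in $[1/\zeta,\zeta]$ and is within $\zeta^2/K$ of one. The probabilities $p_{c,a}$ fall by a factor of at most $\zeta$. Thus (S3) and (S9) hold with new constants. Lemma 1 applies without censoring, so (S10) and the evaluation of regimes are unchanged.

Only (S4) changes. For $h\in\mathcal H_k$,
$$|\tilde F_{h,a}(v^*)^\circ-Q^*(h,a)|\le(\zeta^2/K)\,F_{h,a}|(v^*)^\circ-Q^*(h,a)|.$$
The last expectation is at most $o_{k+1}+2\zeta/K$ for $k<K$, and at most one for $k=K$. By (S7) with $M=1$, these biases sum to at most $C/K$. This amount is added to the right side of (S11), and the rest of the proof is the same. $\Box$

## Proof of Theorem 4

We use the following two-point bound. If $g_0,g_1$ are nonnegative functions of a regime with $g_0+g_1\ge g$, then for any data laws $P_0,P_1$,
$$E_0g_0(\hat\pi)+E_1g_1(\hat\pi)\ge g\{1-\operatorname{TV}(P_0,P_1)\}.\tag{S12}$$

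*Common design.* Let $\ell=1/(4K)$ and $I_k=[(2k-3)\ell,(2k-2)\ell]$. Take $\mathcal H_1=\{0\}$. For $2\le k\le K$, let $\mathcal H_k$ be the union of three boxes, called *lanes*:
$$I_k\times[2u/5,(2u+1)/5]\times[0,1]^{d-2},\qquad u=0,1,2.$$
Let $\nu_k$ be uniform on $\mathcal H_k$. Treatment 1 is given with probability $1/2$. The other treatments share the remaining probability equally and all act as treatment 0.

A failure after visit $k$ occurs at a uniform time in the second half of $I_{k+1}$, with mean $t_k\le1/2$. Survivors of visit $K$ have $T=1$. Unless stated otherwise, a visit has no failure and no censoring, and the next history is *refreshed*, meaning drawn from $\nu_{k+1}$.

In every model below, failure probabilities are at most $4\ell$ and sum to at most $1/2$ along any path. Consequently, the optimal mean $w$ of $T$ after surviving visit $k$ satisfies
$$1/4\le w-t_k\le1.\tag{S13}$$

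Assumption 5 holds because $V\ge\ell$. In every model, the observed $H_k$ will have law at least $\nu_k/C$, which gives Assumption 4.

For Assumption 2, it suffices that $Q^*$ is $C$-Lipschitz within boxes and that $o_k\le C\ell$. Indeed, each value at visit $k<K$ is within $4\ell$ of an average of values at visit $k+1$. Distinct boxes at visits $k,k'$ are at least $\ell\max(1,|k-k'|)$ apart.

**Part (a).** Let $b=c_0\min(1,r)/K$ for a small constant $c_0$. In each $\mathcal H_k$, $k\ge2$, place at least $\ell b^{-d}/C$ disjoint balls of radius $b$. Denote all their centres by $h_j$, and put $\varphi_j(h)=(b-\|h-h_j\|)_+$. For signs $\omega_j$, let the failure probability at these visits be
$$\lambda(h,a)=\ell+a\sum_j\omega_j\varphi_j(h),\qquad a\in\{0,1\}.$$
Then $Q^*(h,a)=w_k-\lambda(h,a)(w_k-t_k)$ for a constant $w_k$, and all the assumptions hold.

Changing one sign gives a Kullback–Leibler divergence of at most $Cn(b^d/\ell)(b^2/\ell)$. For small $c_0$, the total variation distance is at most $1/2$. By (1) and (S13), ball $j$ contributes at least $\frac18\int\varphi_jI(\pi\ne\pi^*)\,d\nu_k$ to the regret. Over the two signs, these bounds sum to at least $b^{d+1}/(C\ell)$. Average over independent fair signs and apply (S12) to each ball. The resulting regret is at least $Kb/C$.

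**Part (b).** The models of (a) have no censoring, so it remains to prove the bound $1/(CK)$. We combine a random fine partition, as in Robins and Ritov (1997), with the nonidentifiability of dependent censoring (Tsiatis, 1975).

At visits $2\le k<K$, describe a transition by a triple $(\lambda,\beta,g)$. Failure has probability $\lambda$. With probability $\beta$, the next history is uniform on the earlier half of $\mathcal H_{k+1}$. With the remaining probability it is uniform on the later half. Independently, with probability $g$, the censoring time falls at the midpoint of $I_{k+1}$. Otherwise there is no censoring.

Put $\lambda_0=\ell/(1-\ell)$ and $\lambda_1=\ell/(1-2\ell)$. Treatment 0 always has the triple $((\lambda_0+\lambda_1)/2,\,1/2,\,0)$. For treatment 1 there are two hypotheses.

- Under hypothesis 0, the triple is $(\lambda_0,1/2,\ell)$.
- Under hypothesis 1, divide each $\mathcal H_k$ into $m$ sets of equal volume. Assign each set the triple $(\lambda_1,1/4,0)$ or $(\lambda_1,3/4,4\ell)$ by an independent fair coin.

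Every resulting model belongs to the class, and its $Q^*$ depends only on $(k,a)$.

Average over the coin of a single set. Under both hypotheses, treatment 1 leads to an early visit, censoring and observed failure with probabilities $1/2$, $\ell/2$ and $\ell$. The conditional laws of the observations, including those of a late visit, also agree. The two data laws can therefore be coupled until two patients visit the same set. This has probability at most $Cn^2K/m$, which is below $1/2$ for large $m$.

The hypotheses have opposite optimal treatments. By (S13), a wrong treatment costs at least $(\lambda_1-\lambda_0)/8\ge\ell^2/8$. The regret is thus at least $(\ell^2/C)\sum_{k=2}^{K-1}\nu_k(\pi\ne\pi^*)$. Applying (S12) gives $(K-2)\ell^2/C\ge1/(CK)$.

**Part (c).** By (a), we may assume $K\le n$. Put
$$N=\lfloor M/4\rfloor,\qquad b=c_0\min(1,Mr)/(KM).$$
For small $c_0$ we have $Nb\le\ell/4$. Also $b\ge c_0n^{-2}$. We choose the constant in $M\ge C\log n$ after $c_0$.

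The construction hides an advantage of order $Nb$ in one lane, along a random trail. Hidden trails were studied as a testing problem by Arias-Castro et al. (2008). We then make a regime pay that amount at order $N$ visits if it cannot identify the lane.

*Construction.* Among visits $2,\dots,K-1$, take at least $K/(8N)$ disjoint blocks of $3N$ consecutive visits. Each block has three phases of $N$ visits. Write a history as $(u,x)$, where $u$ is its lane and $x\in[0,1]^d$ is its rescaled position in the box.

Within a block, a survivor is refreshed with probability $1/M$, and otherwise moves by the rules below. At the last visit of the block, every survivor is refreshed. This gives Assumption 6. Each block has its own parameters $\theta\in\{0,1\}$ and $y$. We define the blocks and phases backwards in time.

*Phase III.* The lane is unchanged. At visit $k$, coordinate $i\equiv k\pmod d$ of $x$ becomes $(x_i+a)/2$. The trail $y=(y_k)$ is a path of these dynamics in lane $\theta$. The failure probability is $\ell-\varphi_k(h)$, where $\varphi_k(h)=(b-\|h-y_k\|)_+$ vanishes outside lane $\theta$.

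Let $w_k^0$ be the optimal mean after surviving visit $k$ in either other lane. Until failure or refreshment the motion is deterministic, so $Q^*$ is a maximum over fixed treatment sequences. For a fixed sequence with path $(h_j)$, telescoping shows that the advantage of lane $\theta$ is
$$\sum_jP(\text{reach visit }j\text{ without failure or refreshment})\,\varphi_j(h_j)(w_j^0-t_j).$$
This lies in $[0,Nb]$, and each probability is at least $1/2$.

Two paths in a lane that receive the same treatments approach each other by a factor $2^{-\lfloor j/d\rfloor}$ in $j$ visits. The mean of $T$ is 1-Lipschitz in each failure probability, so $Q^*$ is $2d$-Lipschitz within boxes. Moreover, a patient who copies the treatments of the trail is within $b/2$ of it for at least half the phase. At the start of the phase, the optimal advantage is therefore at least $Nb/32$.

*Phase II.* Let $\mathcal D$ be the set of $x$ for which the first $N$ binary digits of $x_2$ contain at most $N/4$ zeros. By Hoeffding's inequality, its volume is at most $e^{-N/8}$. The position $x$ stays fixed in this phase, except that it is redrawn uniformly after the last visit. For $x\notin\mathcal D$, and for all $x$ at the last visit, the rules are as follows.

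- From lane 2, treatment $a$ leads to lane $a$.
- In lanes 0 and 1, treatment 1 keeps the lane.
- In lanes 0 and 1, treatment 0 has failure probability $\ell$ and otherwise leads to lane 2.

Let $w_k(u)$ be the optimal mean for a survivor whose prescribed next lane is $u$, allowing for refreshment. Put $\eta_k=w_k(\theta)-w_k(1-\theta)$. The rules give the action values
$$q_k(2,a)=w_k(a),\qquad q_k(u,1)=w_k(u),\qquad q_k(u,0)=w_k(2)-\ell\{w_k(2)-t_k\}\quad(u=0,1).$$
Inductively, $0\le\eta_k\le Nb\le\ell/4$ and $w_k(2)\le w_k(\theta)$. By (S13), treatment 1 is then optimal in lanes 0 and 1, and treatment $\theta$ is optimal in lane 2. Before the last visit, it follows that $w_k(2)=w_k(\theta)$ and $\eta_k=(1-1/M)\eta_{k+1}$. Hence $\eta_k\ge Nb/64$ throughout the phase.

For $x\in\mathcal D$ before the last visit, the lane is unchanged, and the failure probability is
$$\frac{w_k(u)-q_k(u,a)}{w_k(u)-t_k}\in[0,4\ell].$$
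This choice makes $Q^*=q_k(u,a)$ on $\mathcal D$ as well. So $Q^*$ is constant on each box, which completes the induction, and $o_k\le C\ell$.

*Phase I.* The lane is unchanged, and $x_2$ becomes $(x_2+a)/2$. Treatment 0 has failure probability $\ell$, and treatment 1 has none. Again $Q^*$ is constant on boxes and $o_k\le C\ell$. Treatment 0 costs at least $\ell/4$. After this phase, the first $N$ binary digits of $x_2$ almost surely record the treatments given.

Under the randomized treatments, the path of a patient with failures ignored has law $\nu_k$ at every visit. Indeed, the coordinate updates preserve the uniform law, and the lane transitions in Phase II are doubly stochastic. Failure probabilities sum to at most $6N\ell$ per block, and hence to at most $1/2$ overall. All the assumptions are now verified.

*Regret in a block.* Under any regime, a surviving patient enters the block uniformly. Consider patients who enter in lane 2, are not refreshed during Phases I and II, and do not fail. The weight of each initial position under this restriction is at least $\frac13\cdot\frac12\cdot\frac12$ times its uniform weight.

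If Phase I ends outside $\mathcal D$, the regime has given treatment 0 more than $N/4$ times, at a cost of at least $\ell/4\ge Nb/64$ each time. If it ends inside $\mathcal D$, the patient is in lane 2 for all $N$ visits of Phase II. Each use of treatment $1-\theta$ there costs at least $Nb/64$.

These paths depend on the regime but not on any parameter. By (1), the block therefore contributes at least $g_\theta(\pi)$ to the regret, for parameter-free functions satisfying
$$g_0(\pi)+g_1(\pi)\ge N^2b/C.\tag{S14}$$

*The lane cannot be identified.* Independently across blocks, draw $\theta$ by a fair coin. Draw the trail from a uniform start with fair treatments. Fix one block and condition on the parameters of the others.

Enlarge the data by continuing each path after failure, and revealing a conditionally independent failure indicator at every visit. The law of the paths involves no parameter. Then delete the indicators at Phase II visits with $x\in\mathcal D$. The probability that any is deleted is at most $nKe^{-N/8}\le1/8$. Among the remaining data, only Phase III of the chosen block depends on its parameters.

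Let $P_*$ be the law with $\varphi_k=0$ in that phase, and let $\mathcal L_y$ be the likelihood ratio of one patient with respect to $P_*$. For two trails $y,y'$ in lane $\theta$, put $U_k=I(\|y_k-y'_k\|<2b)$. Then
$$E_*(\mathcal L_y\mathcal L_{y'})=E_*\prod_k\Big\{1+\frac{\varphi_k(H_k)\varphi'_k(H_k)}{\ell(1-\ell)}\Big\}\le1+\frac{Cb^{d+2}}{\ell^2}\sum_kU_k.$$
Here we used that the fractions sum to at most $2Nb^2/\ell\le1$, and that a ball of radius $b$ has $\nu_k$-measure at most $Cb^d/\ell$. For independent trails, the $\chi^2$ divergence of the $n$-patient mixture from $P_*^n$ therefore satisfies
$$1+\chi^2\le E\exp\Big(s\sum_kU_k\Big),\qquad s=CnK^2b^{d+2}\le Cc_0^{d+2}.$$

Given the trails up to visit $k$, the rescaled second coordinate of $y_{k+j}$ is uniform on a grid of $2^i$ points with spacing $2^{-i}$, for some $i\ge\lfloor j/d\rfloor$. It is conditionally independent of $y'$. So $U_{k+j}=1$ has conditional probability at most $20b+2^{-\lfloor j/d\rfloor}$. The expected total number of overlaps, and the conditional expected number of future overlaps, are both at most $20Nb+2d\le2d+1$.

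Expand $\prod_k\{1+(e^s-1)U_k\}$ and condition successively, as in Khas'minskii's lemma. For small $c_0$,
$$1+\chi^2\le\sum_{i\ge0}\{(2d+1)(e^s-1)\}^i\le17/16.$$
Each mixture is thus within $1/8$ of $P_*^n$ in total variation. Allowing for the deleted indicators, the laws of the observed data for $\theta=0$ and $\theta=1$ are within $1/2$ of each other.

Apply (S12) and (S14) to every block. The average regret is at least
$$\frac{K}{8N}\cdot\frac{N^2b}{C}\ge\frac{\min(1,Mr)}{C}.\qquad\Box$$
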